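# Thrifty Voting Without a Common Coin

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized elicitation lowers the number of bits each voter must send, for distortion $d$ among $m$ alternatives, from roughly $m/d$ to roughly $m/d^3$. The rule that achieves this draws one random query and poses it to everyone. We ask what remains of the saving when the query is drawn afresh for each voter. Up to logarithmic factors, the answer is $m/d^{2+1/j}$ bits, where $j$ is the integer with $d^j<m\le d^{j+1}$. The resulting Pareto frontier has infinitely many *plateaus*: at each of the distortion levels $m^{1/3},m^{1/4},m^{1/5},\dots$, ballots can grow by a polynomial factor without improving the distortion by more than a constant. We determine the frontier for every number of voters, and show that about $\log d$ shared random bits are necessary and sufficient to recover the $m/d^3$ tradeoff.

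## 1 Introduction

A system that decides on behalf of many agents rarely learns their preferences in full. Implicit utilitarian voting [1, 2] measures the resulting loss by *distortion*, the worst-case ratio between the best achievable social welfare and the welfare that a voting rule obtains.

Mandal, Procaccia, Shah and Woodruff [3] made the ballot itself part of the design, and studied how distortion depends on its length. Their work and that of Mandal, Shah and Woodruff [4] show that distortion $d$ costs $\tilde\Theta(m/d)$ bits per voter with deterministic elicitation and $\tilde\Theta(m/d^3)$ bits with randomized elicitation. (Tildes hide factors polylogarithmic in $m$.)

In this framework a randomized elicitation rule is a distribution over queries, and it is sampled *once*. The coin tosses therefore play two roles. They make each ballot unpredictable, and they coordinate the voters, so that everyone talks about the same alternatives. The second role disappears if voters toss their own coins, or if each respondent receives a separately generated questionnaire. This leads to our question:

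*What is the optimal communication-distortion tradeoff when the queries posed to different voters are independent?*

One might expect another power law, such as $m/d^2$. It turns out that no single power law describes the answer.

### 1.1 Our Results

For $2\le d<m$, let $j=j(m,d)$ be the positive integer with
$$d^{\,j}<m\le d^{\,j+1}.$$
In Section 3 we give a rule with independent queries, SAMPLEVOTE, that achieves distortion $O(d)$ with $O\big((1+m/d^{2+1/j})\log m\big)$ bits per voter. In Section 4 we prove a lower bound that matches it up to logarithmic factors. The lower bound allows arbitrary ballots, a different query distribution for each voter, and an aggregator that sees every coin toss. Existing arguments give only $\Omega(m/d^3)$ in this setting [3].

Table 1 shows the resulting frontier. For example, ballots of $m^{0.17}$ bits and ballots of $m^{0.22}$ bits have the same optimal distortion, $\Theta(m^{1/3})$.

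**Table 1:** Optimal distortion with $b=m^\beta$ bits per voter, up to polylogarithmic factors. The bold entries are tight up to constants.

| Budget | Deterministic [3, 4] | Independent queries (this paper) | Common query [3, 4] |
|---|---|---|---|
| $0<\beta\le 1/6$ | $m/b$ | $(m/b)^{2/5}$ | $(m/b)^{1/3}$ |
| $1/6<\beta<2/9$ | $m/b$ | $\boldsymbol{m^{1/3}}$ | $(m/b)^{1/3}$ |
| $2/9\le\beta\le5/12$ | $m/b$ | $(m/b)^{3/7}$ | $(m/b)^{1/3}$ |
| $5/12<\beta<7/16$ | $m/b$ | $\boldsymbol{m^{1/4}}$ | $(m/b)^{1/3}$ |
| $7/16\le\beta\le11/20$ | $m/b$ | $(m/b)^{4/9}$ | $(m/b)^{1/3}$ |
| $11/20<\beta<14/25$ | $m/b$ | $\boldsymbol{m^{1/5}}$ | $(m/b)^{1/3}$ |
| $\vdots$ | $\vdots$ | $\vdots$ | $\vdots$ |

In Section 5 we determine the frontier for each number of voters $n$. The same rule is near-optimal for all $n$ at once, and over a wide range of parameters its communication is optimal up to a constant factor. We also determine how many shared bits restore the $m/d^3$ tradeoff.

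The following heuristic explains the integer $j$. Suppose that $d$ voters each like $m/d$ alternatives, and that their sets barely overlap except in one alternative $a^*$. To achieve distortion well below $d$, a rule must find $a^*$ with probability well above $1/d$. A voter who mentions an alternative multiplies the odds that it is $a^*$ by at most $d$. Lifting the odds from $1/m$ to $1/d$ therefore takes $j$ voters who *all* mention $a^*$.

With $b$-bit ballots, the expected number of mentions of $a^*$ is about $x=bd^2/m$. Coordinated voters can make $j$ mentions coincide with probability about $x$, but independent voters do so with probability about $x^j$. Setting these probabilities to $1/d$ gives $b=m/d^3$ and $b=m/d^{2+1/j}$, respectively.

### 1.2 Related Work

Our framework is that of Mandal et al. [3]. They set aside randomization by voters and mention voter-specific questions as a future direction. Anshelevich et al. [5] survey the wider area.

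The closest work on independent elicitation is that of Caragiannis and Procaccia [6]. They let each voter name an alternative with probability equal to her value for it, and obtain distortion close to 1 in large electorates. SAMPLEVOTE repeats their ballot. What is new is its analysis when samples are too scarce for concentration, and the proof that no other ballot does substantially better. Bhaskar et al. [7] use independently drawn threshold queries, and Bhaskar, Kumar and Pyne [8] recently gave nearly tight bounds on the number of value queries needed for constant distortion. Both concern large electorates and particular query formats. Filos-Ratsikas and Voudouris [9] study randomized rules in which each district forwards a single alternative.

Further afield, Gavinsky, Kempe and de Wolf [10] separate public from private coins using a problem in which two players must report on the same coordinate. Montealegre, Rapaport and Valenzuela [11] extend it to $k$ players, obtaining $\Theta(N^{1-1/k})$ bits on $N$-bit inputs for protocols that may abort but never err. There, the problem prescribes who must coordinate. In voting the rule may choose, and may also pool weak evidence from many voters.

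We borrow the idea of placing the hard instance where a private-coin protocol is least informative [10, 12]. Our hard distribution is a sparse version of Shamir's hide-and-seek problem [13], and we divide information among coordinates as Bar-Yossef et al. [14] do. Our tail bound for likelihood ratios combines a truncation with Bennett's method [15].

## 2 Model

We write $[k]=\{1,\dots,k\}$, and use $\log$ and $\ln$ for logarithms to base 2 and $e$. Divergences and mutual information are in nats.

**Valuations:** There are $n$ voters and a set $A$ of $m$ alternatives. Voter $i$ has a valuation $v_i$ in the simplex $\Delta^m$, so her values are nonnegative and sum to 1. Let $\mathrm{sw}(a)=\sum_i v_i(a)$ and $\mathrm{opt}=\max_a\mathrm{sw}(a)$.

**Query space:** As in [3], a query $q$ is a partition of $\Delta^m$ into a finite number $k(q)$ of compartments. A voter responds with the compartment containing her valuation.

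**Voting rule:** An *$R$-seed rule* $f$ first draws a seed $\sigma$ uniformly from $[R]$. Given $\sigma$, it draws queries $q_1,\dots,q_n$ independently, where the distribution of $q_i$ may depend on $i$, $n$ and $\sigma$. Voter $i$ answers $q_i$. The aggregation rule sees the seed, the queries and the responses, and returns a possibly random alternative $\hat a$. We call $f$ *independent* if $R=1$. This includes rules in which voters toss private coins, since fixing a voter's coins fixes a query.

The communication complexity and distortion of $f$ on $n$ voters are
$$\mathrm C_n(f)=\frac1n\sum_{i=1}^n\mathbb E[\log k(q_i)],\qquad \mathrm{dist}_n(f)=\sup_{v_1,\dots,v_n}\frac{\mathrm{opt}}{\mathbb E[\mathrm{sw}(\hat a)]}.$$
Dropping the subscript denotes the supremum over $n$.

## 3 Upper Bounds

### 3.1 Independent Elicitation

Our rule has one parameter, the number of samples on a ballot.

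---

**ALGORITHM 1:** SAMPLEVOTE$_s$, where $s\ge0$ is an integer.

**Elicitation Rule:**

- Voter $i$ reports her favorite alternative, and a multiset of $s$ independent samples from the distribution $v_i$.

**Aggregation Rule:**

- The *score* $X_a$ is the total number of samples equal to $a$. A *leader* is an alternative of maximum score.
- With probability $1/3$ each, return a uniformly random alternative, the favorite of a uniformly random voter, or a uniformly random leader.

---

Formally, a query consists of $s$ uniform numbers in $[0,1]$, which the voter turns into samples using her cumulative distribution function. The aggregator never uses these numbers, so voters can generate them privately. Counting multisets gives
$$\mathrm C(\text{SAMPLEVOTE}_s)\le\log m+\log\binom{m+s-1}{s}\le(s+1)\log m.\tag{1}$$
Proofs of all results appear in the supplementary material below.

**Theorem 1.** *Let $2\le d<m$, $j=j(m,d)$ and $s\ge j$. If $n\le d$ or $ns\ge 6jm/d^{1+1/j}$, then $\mathrm{dist}_n(\text{SAMPLEVOTE}_s)\le18000\,d$. In particular, there is an independent rule $f$ with*
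$$\mathrm{dist}(f)\le18000\,d,\qquad \mathrm C(f)=O\left(\left(1+\frac{m}{d^{2+1/j}}\right)\log m\right).$$

We have not optimized the constants. The expected score of the best alternative can be far below 1 here, so it usually appears in no sample at all. The proof shows that either the leaders are often reasonably good anyway, or the best alternative faces little competition on the rare occasions when it is sampled $j$ times.

### 3.2 Elicitation With a Shared Seed

A shared seed allows all voters to spend their budget on the same occasion.

**Theorem 2.** *Let $2\le d<m$, let $1\le R\le d/2$ be an integer, and let $j'$ be the least positive integer with $(d/R)^{j'}\ge m/d$. There is an $R$-seed rule $f$ with*
$$\mathrm{dist}(f)\le18000\,d,\qquad \mathrm C(f)=O\left(\left(1+\frac{m}{d^3}\left(\frac dR\right)^{1-1/j'}\right)\log^2m\right).$$

Unlike Theorem 1, this result uses the convention of [3] that ballot length is measured in expectation.

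## 4 Lower Bounds Through Likelihood Ratios

Against a fixed distribution of profiles, the shared seed of a rule with fixed-length ballots can be set to its best value. To benefit from independence, we must therefore choose the hard distribution after seeing the rule.

### 4.1 Setup

Let $d\ge100$ and $32d\ln m\le n\le m$. Put $p=32\ln m/n$, so that $dp\le1$. Given bits $\xi_{i,a}$, let $v_i$ be uniform on $S_i=\{a:\xi_{i,a}=1\}$, or on $A$ if $S_i$ is empty. Consider the following distributions, under each of which all the bits are independent.

- Under $P_0$, every bit has mean $p$.
- Under $P_a$, for $a\in A$, the bits $\xi_{1,a},\dots,\xi_{n,a}$ have mean $dp$ and the others have mean $p$.

A rule with low distortion must occasionally find the planted alternative, wherever it is.

**Lemma 1.** *If $\mathrm{dist}_n(f)\le d/100$, then $P_a[\hat a=a]\ge34/d$ for every $a\in A$.*

On the other hand, the evidence in a single ballot is limited in two ways.

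**Lemma 2.** *Fix a seed and a voter $i$. Let $M_i$ consist of her query and her response, and let $P_a^i$ and $P_0^i$ be its distributions under $P_a$ and $P_0$. Then the likelihood ratio of $P_a^i$ to $P_0^i$ is at most $d$, and*
$$\sum_{a\in A}\mathrm{KL}(P_a^i\,\|\,P_0^i)\le d\cdot\mathbb E[\log k(q_i)].$$

### 4.2 Accumulating Independent Evidence

The next theorem makes the heuristic of Section 1.1 valid for arbitrary ballots. Suppose that no source can multiply the odds by more than $d$. Then exceeding $d^{j-1}$ by a constant factor is as unlikely as a $j$-fold coincidence, however the evidence is spread among the sources.

**Theorem 3.** *For $i\in[n]$, let $P^i$ and $Q^i$ be distributions whose likelihood ratio $L_i=\mathrm dP^i/\mathrm dQ^i$ is at most $d$. Let $\kappa=\sum_i\mathrm{KL}(P^i\|Q^i)$ and $P=P^1\times\dots\times P^n$. For every integer $j\ge1$ and every $h\in[1,\ln d]$,*
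$$P\left[\prod_{i}L_i>e^h d^{\,j-1}\right]\le2\left(\frac{9\kappa}{jh}\right)^j.$$

### 4.3 Lower Bounds for Voting Rules

We plant an alternative that the ballots say little about and that the rule seldom elects under $P_0$. Combining the three preceding results gives our main lower bound.

**Theorem 4.** *Let $d\ge100$ and $32d\ln m\le n\le m$. Let $j=j(m,d)$ and $h=\max\{1,\ln(m/d^j)\}$. Every $R$-seed rule $f$ with $\mathrm{dist}_n(f)\le d/100$ satisfies*
$$n\cdot\mathrm C_n(f)\ge\frac{jh}{18}\cdot\frac{m}{d^{1+1/j}\,R^{1-1/j}}.$$

For $R=1$ and $n=\lceil32d\ln m\rceil$, this gives $\mathrm C(f)=\Omega\big(m/(d^{2+1/j}\log m)\big)$, matching Theorem 1 up to logarithmic factors.

## 5 The Pareto Frontier

Let $D_n(m,b)$ be the infimum of $\mathrm{dist}_n(f)$ over independent rules with $\mathrm C_n(f)\le b$. Define $D(m,b)$ in the same way using $\mathrm{dist}$ and $\mathrm C$.

**Theorem 5.** *For all $m\ge4$, $n\ge1$ and $b\ge2\log^2m$,*
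$$D_n(m,b)=\tilde\Theta\left(\min\left\{n,\ \inf_{r\ge1}\max\left\{m^{\frac1{r+1}},\left(\frac m{nb}\right)^{\frac r{r+1}}\right\}\right\}\right),$$
$$D(m,b)=\tilde\Theta\left(\inf_{r\ge1}\max\left\{m^{\frac1{r+1}},\left(\frac mb\right)^{\frac r{2r+1}}\right\}\right),$$
*where $r$ ranges over the integers. Both are attained by* SAMPLEVOTE$_s$ *with $s=\lfloor b/\log m\rfloor-1$.*

On the plateaus, no logarithmic factors are lost.

**Corollary 1.** *Fix an integer $r\ge3$ and a number $\beta$ with*
$$1-\frac2r-\frac1{r(r-1)}<\beta<1-\frac2r-\frac1{r^2}.$$
*Then $D(m,m^\beta)=\Theta(m^{1/r})$.*

Between the plateaus, we can determine the communication up to a constant.

**Corollary 2.** *Fix $\gamma\in(0,2/5)$ such that $1/\gamma$ is not an integer. Let $d=m^\gamma$ and $j=\lfloor1/\gamma\rfloor$. If $3200\,d\ln m\le n\le m/d^{1+1/j}$, then the least communication complexity of an independent rule with $\mathrm{dist}_n(f)\le d$ is*
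$$\Theta\left(\frac{m\log m}{n\,d^{1+1/j}}\right).$$

Thus independent queries divide a fixed total cost among the voters. A common query cannot do so: the $\Omega(m/d^3)$ bound of [3] persists in arbitrarily large electorates, because identical voters give identical responses. The common query is cheaper when $d\ll n\ll d^{2-1/j}$, and independent queries are cheaper when $n\gg d^{2-1/j}$.

Finally, we quantify the coordination needed for the $m/d^3$ tradeoff.

**Corollary 3.** *For $2\le d\le m^{1/3}$, distortion $O(d)$ with communication $\tilde O(m/d^3)$ can be achieved with a seed of at most $\log d$ bits. It requires a seed of $\log d-O(\log\log m)$ bits, even with unlimited private randomness.*

## 6 Discussion

Our results separate the two benefits of randomized elicitation. Of the factor $d^2$ that it saves over deterministic elicitation, a factor $d^{1+1/j}$ is available without coordination. The remaining $d^{1-1/j}$ requires a common coin.

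Two gaps remain. First, for the distortion levels of Corollary 2, our communication bounds differ by a factor of $\log m$ in the worst case over $n$, because the lower bound needs $\Omega(d\log m)$ voters. Second, for $R>1$, Theorems 2 and 4 match up to polylogarithmic factors when $R^j\le d^{j+1}/m$ or $R=\tilde\Theta(d)$, but need not match otherwise. *How do the plateaus move as shared bits are added?*

## References

[1] A. D. Procaccia and J. S. Rosenschein. The distortion of cardinal preferences in voting. *CIA*, 2006.

[2] C. Boutilier, I. Caragiannis, S. Haber, T. Lu, A. D. Procaccia, and O. Sheffet. Optimal social choice functions: A utilitarian view. *Artificial Intelligence*, 2015.

[3] D. Mandal, A. D. Procaccia, N. Shah, and D. P. Woodruff. Efficient and thrifty voting by any means necessary. *NeurIPS*, 2019.

[4] D. Mandal, N. Shah, and D. P. Woodruff. Optimal communication-distortion tradeoff in voting. *EC*, 2020.

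[5] E. Anshelevich, A. Filos-Ratsikas, N. Shah, and A. A. Voudouris. Distortion in social choice problems: The first 15 years and beyond. *IJCAI*, 2021.

[6] I. Caragiannis and A. D. Procaccia. Voting almost maximizes social welfare despite limited communication. *Artificial Intelligence*, 2011.

[7] U. Bhaskar, V. Dani, and A. Ghosh. Truthful and near-optimal mechanisms for welfare maximization in multi-winner elections. *AAAI*, 2018.

[8] U. Bhaskar, G. Kumar, and S. Pyne. Near optimal bounds on distortion with probabilistic cardinal information. arXiv:2612.18390, 2026.

[9] A. Filos-Ratsikas and A. A. Voudouris. Revisiting the distortion of distributed voting. *AAMAS*, 2023.

[10] D. Gavinsky, J. Kempe, and R. de Wolf. Quantum communication cannot simulate a public coin. arXiv:quant-ph/0411051, 2004.

[11] P. Montealegre, I. Rapaport, and J. Valenzuela. On the limits of quantum multiparty simultaneous communication. arXiv:2609.10289, 2026.

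[12] J. Acharya, C. L. Canonne, and H. Tyagi. Inference under information constraints I: Lower bounds from chi-square contraction. *IEEE Transactions on Information Theory*, 2020.

[13] O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*, 2014.

[14] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 2004.

[15] G. Bennett. Probability inequalities for the sum of independent random variables. *Journal of the American Statistical Association*, 1962.

[16] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 1960.

# Supplementary Material

If $X$ is a sum of independent indicators and has mean $\mu$, a union bound over $r$-subsets gives
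$$\Pr[X\ge r]\le\mu^r/r!\le(e\mu/r)^r\quad\text{for integers }r\ge1.\tag{2}$$
We also use the Chernoff bounds $\Pr[X\le\mu/2]\le e^{-\mu/8}$ and $\Pr[X\ge2\mu]\le e^{-\mu/3}$. Finally, Harris's inequality [16] states that two increasing events of independent bits are nonnegatively correlated.

## A Upper Bounds

**Lemma 3.** *Let $\alpha\ge2$, let $s\ge j\ge1$ be integers, and put $\lambda=s\cdot\mathrm{opt}$. If $n/\mathrm{opt}\le\alpha^j$ and $\lambda\ge6j\alpha^{-1/j}$, then a uniformly random leader has expected welfare at least $\mathrm{opt}/(6000\alpha)$.*

*Proof.* Let $a^*$ be optimal and let $\varepsilon=1/300$. Call $a$ *bad* if $\mathrm{sw}(a)\le\varepsilon\cdot\mathrm{opt}/\alpha$, and *good* otherwise. Each score $X_a$ is a sum of independent indicators with mean $s\cdot\mathrm{sw}(a)$. These means sum to $sn\le\alpha^j\lambda$, and the mean of a bad alternative is at most $\varepsilon\lambda/\alpha$.

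Let $B_r$ be the number of bad alternatives with score at least $r$. By (2),
$$\mathbb E[B_r]\le\frac{(\varepsilon\lambda/\alpha)^{r-1}\alpha^j\lambda}{r!}\le\varepsilon^{r-1}\alpha^{j+1-r}\left(\frac{e\lambda}r\right)^r.\tag{3}$$
In particular,
$$r\ge\max\{j+1,\lambda/2\}\quad\Longrightarrow\quad\mathbb E[B_r]\le2e(2e\varepsilon)^{r-1}\le4e^2\varepsilon<\frac1{10}.\tag{4}$$

*Case 1: $\lambda\ge2(j+1)$.* Take $r=\lceil\lambda/2\rceil$. The variance of $X_{a^*}$ is at most $\lambda$, and $\lambda\ge4$. The one-sided Chebyshev inequality therefore gives $\Pr[X_{a^*}<r]\le\lambda/(\lambda+\lambda^2/4)\le1/2$. By (4), with probability at least $2/5$ we have both $X_{a^*}\ge r$ and $B_r=0$. Every leader is then good, which suffices.

*Case 2: $\lambda<2(j+1)$.* Let $\pi=\Pr[X_{a^*}\ge j]$. Divide the samples into $j$ batches, each containing at least $\lfloor s/j\rfloor\ge s/(2j)$ samples of every voter. With $x=\lambda/(2j)\le2$, each batch contains $a^*$ with probability at least $1-e^{-x}\ge x/(1+x)\ge x/3$. Hence
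$$\pi\ge\left(\frac\lambda{6j}\right)^j\ge\frac1\alpha.\tag{5}$$
Together with (3), this gives $\mathbb E[B_j]\le6e(6e\varepsilon)^{j-1}\alpha\pi\le17\alpha\pi$.

If a random leader is good with probability at least $1/20$, we are done. Otherwise, by Markov's inequality and (4), each of the following holds with probability at least $9/10$:

- at least half of the leaders are bad;
- $B_{j+1}=0$;
- $B_j\le170\alpha\pi$.

Suppose that all three hold. Some leader is bad, so no score exceeds $j$. If any alternative has score $j$, then the alternatives with score $j$ are exactly the leaders, so there are at most $340\alpha\pi$ of them. Consequently, the following event $E$ has probability at least $7/10$: *among the alternatives other than $a^*$, none has score above $j$, and at most $340\alpha\pi$ have score at least $j$.*

We next show that $\Pr[E\text{ and }X_{a^*}\ge j]\ge\pi\Pr[E]$. Generate each sample of voter $i$ from two independent ingredients. The first is a bit of mean $v_i(a^*)$. The second is a fallback drawn from $v_i$ conditioned on $A\setminus\{a^*\}$, or an arbitrary member of that set if $v_i(a^*)=1$. The sample is $a^*$ if the bit is 1, and the fallback otherwise. For fixed fallbacks, both events are increasing in the bits, and the second has probability $\pi$. Applying Harris's inequality and averaging over the fallbacks proves the claim.

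When both events occur, $a^*$ is a leader. By (5), the number of leaders is then at most $1+340\alpha\pi\le341\alpha\pi$. Thus $a^*$ is selected with probability at least
$$\frac{7\pi}{10}\cdot\frac1{341\alpha\pi}\ge\frac1{500\alpha}.\qquad\square$$

*Proof of Theorem 1.* The favorite of voter $i$ has welfare at least $v_i(a^*)$, where $a^*$ is optimal. A random voter's favorite therefore has expected welfare at least $\mathrm{opt}/n$. A uniformly random alternative has expected welfare $n/m$. These two branches give a ratio of at most $3d$ whenever $n\le d$ or $\mathrm{opt}\le dn/m$.

Otherwise, $n/\mathrm{opt}<m/d\le d^j$ and $s\cdot\mathrm{opt}\ge snd/m\ge6jd^{-1/j}$. Lemma 3 with $\alpha=d$ gives a ratio of at most $18000d$.

For the last claim, take $s=\lceil6j\max\{1,m/d^{2+1/j}\}\rceil$, which satisfies the hypothesis for every $n$. Since $s\ge m/d^3$,
$$\log\binom{m+s-1}s\le s\log\big(e(1+m/s)\big)=O(s\log d).$$
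The claim follows from (1) and $j\log d<\log m$. $\square$

*Proof of Theorem 2.* Let $\alpha=d/R$ and $s=\lceil6j'\max\{1,\alpha^{-1/j'}m/d^2\}\rceil$. Run SAMPLEVOTE$_s$ if $\sigma=1$, and SAMPLEVOTE$_0$ otherwise. The communication is at most $(1+s/R)\log m$, which is within the stated bound because $j'\le\lceil\log m\rceil$.

As before, we may assume that $n>d$ and $\mathrm{opt}>dn/m$. Then $n/\mathrm{opt}\le\alpha^{j'}$ and $s\cdot\mathrm{opt}\ge sd^2/m\ge6j'\alpha^{-1/j'}$. By Lemma 3, the expected welfare is at least
$$\frac1{3R}\cdot\frac{\mathrm{opt}}{6000\alpha}=\frac{\mathrm{opt}}{18000d}.\qquad\square$$

## B Lower Bounds

*Proof of Lemma 1.* Let $K=np=32\ln m$. Under $P_a$, the mean of $|S_i|$ lies in $[pm,2pm]$, and $pm\ge K$. By the Chernoff bounds, the following all hold except with probability at most $(2n+m)e^{-K/8}\le3m^{-3}<1/2$:

- $pm/2\le|S_i|\le4pm$ for every $i$;
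- each $a'\ne a$ belongs to at most $2K$ sets;
- $a$ belongs to at least $dK/2$ sets.

On such a profile, $\mathrm{sw}(a)\ge dn/(8m)$, while $\mathrm{sw}(a')\le4n/m\le(32/d)\,\mathrm{sw}(a)$ for all $a'\ne a$. The distortion guarantee gives
$$\frac{100}d\,\mathrm{sw}(a)\le\mathbb E[\mathrm{sw}(\hat a)]\le\left(\Pr[\hat a=a]+\frac{32}d\right)\mathrm{sw}(a).$$
So $\Pr[\hat a=a]\ge68/d$ on each such profile, and the lemma follows. $\square$

*Proof of Lemma 2.* The likelihood ratio of the vector $\xi_i=(\xi_{i,a'})_{a'\in A}$ under $P_a$ and $P_0$ is $d$ if $\xi_{i,a}=1$, and $(1-dp)/(1-p)\le1$ otherwise. The likelihood ratio $L$ of $M_i$ is the conditional expectation of this ratio given $M_i$, under $P_0$. Hence $L\le d$. Explicitly, with $\eta=P_0[\xi_{i,a}=1\mid M_i]$,
$$L=(1-\theta)+\theta\,\frac\eta p,\qquad\text{where }\theta=\frac{p(d-1)}{1-p}\le dp\le1.$$

The function $\psi(x)=x\ln x-x+1$ is nonnegative and convex, with $\psi(1)=0$. Writing $\mathbb E_0$ for expectation under $P_0$, we get
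$$\mathrm{KL}(P_a^i\|P_0^i)=\mathbb E_0[\psi(L)]\le dp\,\mathbb E_0[\psi(\eta/p)].$$
The mutual information under $P_0$ satisfies
$$I(\xi_{i,a};M_i)=\mathbb E_0\left[p\,\psi\!\left(\frac\eta p\right)+(1-p)\,\psi\!\left(\frac{1-\eta}{1-p}\right)\right]\ge p\,\mathbb E_0[\psi(\eta/p)].$$
Thus $\mathrm{KL}(P_a^i\|P_0^i)\le d\cdot I(\xi_{i,a};M_i)$. The coordinates of $\xi_i$ are independent of one another and of $q_i$, so
$$\sum_aI(\xi_{i,a};M_i)\le I(\xi_i;M_i)=I(\xi_i;M_i\mid q_i)\le\mathbb E[\ln k(q_i)]\le\mathbb E[\log k(q_i)].\qquad\square$$

*Proof of Theorem 3.* We may assume that $\kappa>0$. All expectations are under $P$. Let $Y_i=\ln L_i$, let $\kappa_i=\mathbb E[Y_i]=\mathrm{KL}(P^i\|Q^i)$, and let $Z_i=\min\{Y_i/h,1\}$.

*Moments.* Put $g(y)=y-1+e^{-y}$. Since $\mathbb E[e^{-Y_i}]=Q^i[L_i>0]\le1$, we have $\mathbb E[g(Y_i)]\le\kappa_i$.

For $y\le0$, we have $g(y)\ge y^2/2$. For $y\ge0$, the function $g$ is increasing and $g(y)\ge y^2/(2+y)$. Indeed, the latter inequality says that $y-2+(2+y)e^{-y}\ge0$, and this expression vanishes at 0 and has derivative $1-(1+y)e^{-y}\ge0$. As $h\ge1$, it follows that $g(y)\ge(\min\{y,h\})^2/(3h)$ for all real $y$. Therefore
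$$\mathbb E[Z_i]\le\kappa_i/h,\qquad\mathbb E[Z_i^2]\le3\kappa_i/h.\tag{6}$$
Let $\nu=3\kappa/h$. We may assume that $\nu<j$, since otherwise the claimed bound exceeds 1.

*Large terms.* Let $J$ be the number of indices with $Z_i=1$. By (6), $\mathbb E[J]\le\nu$. By (2), $P[J\ge j]\le(e\nu/j)^j$.

*The truncated sum.* Since $(e^x-1-x)/x^2$ is increasing, we have $e^{tz}\le1+tz+(e^t-1-t)z^2$ for $t\ge0$ and $z\le1$. By (6), $\mathbb E[e^{tZ_i}]\le\exp(3e^t\kappa_i/h)$. Using independence and choosing $e^t=j/\nu$,
$$P\Big[\sum_iZ_i\ge j\Big]\le\exp(e^t\nu-tj)=(e\nu/j)^j.$$

*Conclusion.* If $J\le j-1$ and $\sum_iZ_i<j$, then
$$\sum_iY_i\le h\sum_iZ_i+J(\ln d-h)<hj+(j-1)(\ln d-h)=h+(j-1)\ln d.$$
So the event in the theorem has probability at most $2(e\nu/j)^j\le2(9\kappa/(jh))^j$. $\square$

*Proof of Theorem 4.* Let $\kappa_{\sigma,a}=\sum_i\mathrm{KL}(P_a^i\|P_0^i)$, computed with the seed fixed to $\sigma$. Let $\bar\kappa=2dn\,\mathrm C_n(f)/m$. By Lemma 2,
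$$\frac1m\sum_{a\in A}\ \frac1R\sum_{\sigma\in[R]}\kappa_{\sigma,a}\le\frac{\bar\kappa}2.$$
Hence at least $m/2$ alternatives satisfy $\sum_\sigma\kappa_{\sigma,a}\le R\bar\kappa$. Among them, choose an alternative $a$ with $P_0[\hat a=a]\le2/m$.

Let $L$ be the likelihood ratio of the aggregator's view $(\sigma,M_1,\dots,M_n)$ under $P_a$ and $P_0$. Given the seed, the $M_i$ are independent under both distributions. So $L$ is a product of $n$ likelihood ratios, each at most $d$ by Lemma 2.

Let $T=e^hd^{j-1}$. Since $d^j<m\le d^{j+1}$, we have $1\le h\le\ln d$ and $T\le em/d$. The distribution of $\hat a$ given the view is the same under $P_a$ and $P_0$. Therefore
$$P_a[\hat a=a\text{ and }L\le T]\le T\cdot P_0[\hat a=a]\le6/d.$$
Applying Theorem 3 for each seed,
$$P_a[L>T]\le\frac2R\sum_\sigma\left(\frac{9\kappa_{\sigma,a}}{jh}\right)^j\le\frac2R\left(\frac{9R\bar\kappa}{jh}\right)^j.$$
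By Lemma 1, these two probabilities sum to at least $34/d$. It follows that $(9R\bar\kappa/(jh))^j\ge R/d$, that is,
$$\bar\kappa\ge\frac{jh}{9\,d^{1/j}R^{1-1/j}}.$$
Substituting the definition of $\bar\kappa$ completes the proof. $\square$

## C The Pareto Frontier

*Proof of Theorem 5.* Let $F$ and $G$ be the infima in the first and second formulas. Both are at least 1.

*Upper bound for fixed $n$.* By (1), the stated rule uses at most $b$ bits. Also, $s\ge b/(2\log m)\ge\log m$. Its first two branches ensure distortion at most $3\min\{n,m\}$.

Put $d=24F\log^2m$. It suffices to prove distortion $O(d)$ when $d<m$. Choose $r$ for which the maximum defining $F$ is at most $2F$. Then $d^{r+1}\ge m$, so $j=j(m,d)\le r$ and
$$d^{1+1/j}\ge d^{1+1/r}\ge12\log^2m\cdot\frac m{nb}.$$
Since $j\le\log m\le s$, we get $6jm/d^{1+1/j}\le nb/(2\log m)\le ns$, and Theorem 1 applies.

*Lower bound for fixed $n$.* Put $d=\min\{n/(32\ln m),F/20\}$. We show that $D_n(m,b)\ge d/100$, which is trivial if $d<100$.

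Otherwise $F>1$. Letting $r\to\infty$ shows that $F\le\max\{1,m/(nb)\}$, so $n<m$. For $j=j(m,d)$, we have $m^{1/(j+1)}\le d<F$. The definition of $F$ then forces $(m/(nb))^{j/(j+1)}\ge F\ge20d$. Thus $nb\le m/(20d^{1+1/j})$, and Theorem 4 rules out distortion at most $d/100$.

*Worst case over $n$.* Since the rule does not depend on $n$, it remains to show that $\sup_n\min\{n,F\}=\Theta(G)$.

There is an $r$ with $m^{1/(r+1)}\le2G$ and $m/b\le(2G)^{2+1/r}$. For $n\ge2G$, this $r$ shows that $F\le2G$. So $\min\{n,F\}\le2G$ for every $n$.

Conversely, take $n=\lfloor G\rfloor\ge G/2$. For every $r$, either $m^{1/(r+1)}\ge G$ or $m/b\ge G^{2+1/r}$. In the latter case $m/(nb)\ge G^{1+1/r}$. Hence $F\ge G$. $\square$

*Proof of Corollary 1.* Let $\beta^-$ and $\beta^+$ be the two endpoints of the interval, and let $m$ be large.

For $d=m^{1/r}$, we have $j(m,d)=r-1$. Theorem 1 gives distortion $O(m^{1/r})$ with $O(m^{\beta^-}\log m)=o(m^\beta)$ bits.

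For $d=m^{1/r}/2$, we have $j(m,d)=r$. Theorem 4 with $n=\lceil32d\ln m\rceil$ shows that distortion at most $m^{1/r}/200$ requires $\Omega(m^{\beta^+}/\log m)=\omega(m^\beta)$ bits. $\square$

*Proof of Corollary 2.* Since $j\gamma<1<(j+1)\gamma$, for every constant $c>0$ and large $m$ we have $j(m,cd)=j$ and $\ln(m/(cd)^j)=\Theta(\log m)$. The lower bound is Theorem 4 with parameter $100d$. For the upper bound, apply Theorem 1 with parameter $d/18000$ and $s=\lceil c'm/(nd^{1+1/j})\rceil$ for a sufficiently large constant $c'$, and use (1). $\square$

*Proof of Corollary 3.* For sufficiency, apply Theorem 2 with $R$ the largest power of two not exceeding $d/2$.

For necessity, suppose that an $R$-seed rule has distortion at most $cd$, where $c\ge1$ is a constant. Apply Theorem 4 with parameter $d'=100cd$ and $n=\lceil32d'\ln m\rceil$. For large $m$, we have $n\le m$ and $j(m,d')\ge2$. If $R\le d'$, it follows that
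$$\mathrm C(f)=\Omega\left(\frac m{d^3\log m}\left(\frac{d'}R\right)^{1/2}\right).$$
Hence $\mathrm C(f)=\tilde O(m/d^3)$ forces $R\ge d/\log^{O(1)}m$. $\square$
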